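# Predicting Signs with Edge-Disjoint Paths: A Sixth-Power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural way to predict the sign of a pair of nodes is to multiply noisy signs along paths and take nested majority votes, using no edge twice so that the votes stay independent. Tsourakakis et al. [19] showed that such a *read-once formula* recovers two clusters from random queries of bias $\delta$. We determine what this independence costs.

For $\exp(-(\log n)^{1/3})\le\delta\le\frac12$, we show that $\Theta(\frac{n\log n}{\delta^2}+\frac{n}{\delta^6})$ random queries are necessary and sufficient for read-once formulas to recover the clusters. The sixth power reflects a sharp threshold. In a random query graph of constant average degree $d$, unrestricted prediction is known to become possible at $d\delta^2=1$. We prove that prediction from a planar subgraph, or from a subgraph of bounded treewidth, becomes possible exactly at $d\delta^6=1$. Below this value, no subgraph that excludes a fixed minor is informative, whatever predictor is used. More generally, the threshold for subgraphs with $n^x$ edges and treewidth $n^w$ is $d^x\delta^{2(1+2x-w)}=1$. The main tool is a bound on the number of paths in a very sparse graph, proved by following a fractional orientation along each path.

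## 1 Introduction

The *edge sign prediction problem* asks whether the relationship between two nodes of a signed network is positive or negative. Balance theory suggests that every path between them casts a vote, namely the product of its signs. Tsourakakis et al. [19] turned this into an algorithm for random query graphs. They grow a tree from each node, link corresponding leaves by disjoint paths, and take majorities from the leaves to the roots. Their analysis works because the resulting subgraph is series-parallel, so every majority is taken over independent votes.

In this work we ask how much is lost by insisting on such a subgraph. The question also makes sense for planar subgraphs and subgraphs of bounded treewidth, the two classical families on which Ising posteriors can be computed exactly.

**Model.** Let $V=[n]$, and let $\sigma:V\to\{\pm1\}$ be a uniformly random coloring. The queried pairs form an independent random graph $G\sim G(n,p)$ with $p=d/n$. For each edge $uv$ the oracle returns
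$$Y_{uv}=\sigma(u)\sigma(v)\eta_{uv},$$
where the $\eta_{uv}\in\{\pm1\}$ are iid with mean $\delta\in(0,1)$. The *bias* of a prediction $Z\in\{\pm1\}$ for the pair $(s,t)$ is $\mathbb E[Z\sigma(s)\sigma(t)]$. Throughout, $d_0\le d\le \exp(O((\log n)^{1/3}))$ for a constant $d_0>1$, and *whp* means with probability $1-o(1)$.

*Formulas* are defined recursively.

- An edge $uv$ of $G$ is a $(u,v)$-formula, with value $Y_{uv}$.
- The product of a $(u,v)$-formula and a $(v,z)$-formula is a $(u,z)$-formula.
- The majority of an odd number of $(u,v)$-formulas is a $(u,v)$-formula.

A formula is *read-once* if no edge of $G$ occurs in it twice. The estimator of [19], with an odd branching factor, is an example.

More generally, an *$(s,t)$-network* is a graph $F$ with two terminals, together with a homomorphism $F\to G$ that is injective on edges and sends the terminals to $s$ and $t$. Every subgraph containing $s$ and $t$ is a network. Let $\mathrm{adv}(F)$ be the largest bias that any predictor achieves for the terminals when the model is run on $F$ itself, with independent uniform colors on $V(F)$.

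A read-once formula determines a series-parallel network $F$. Its value is $\sigma(s)\sigma(t)$ times the same formula evaluated at the noise, so its bias is the same in $G$ as in $F$, and is at most $\mathrm{adv}(F)$. Formulas and networks may depend arbitrarily on $G$, but not on the answers.

> **Problem 1.** How sparse can the query graph be if signs are to be predicted by read-once formulas? What if we allow any predictor on a planar network, or on a network of small treewidth?

**Main results.** Our first theorem answers the first question up to constant factors.

**Theorem 1.** Let $\exp(-(\log n)^{1/3})\le\delta\le\frac12$.

(a) Let $d=C(\frac{\log n}{\delta^2}+\frac1{\delta^6})$ for a large absolute constant $C$. A randomized polynomial time algorithm constructs whp, for every pair of nodes, a read-once formula that errs with probability at most $n^{-3}$.

(b) If $d=o(\delta^{-6})$, then whp every read-once formula, for every pair of distinct nodes, has bias $o(1)$.

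In this range of $\delta$, any non-adaptive algorithm with $o(\frac{n\log n}{\delta^2})$ queries recovers the clusters with probability $o(1)$ [12, Theorem 2.7]. Hence both terms in (a) are necessary. For comparison, the average degree required in [19, Theorem 2] is $O(\max\{\delta^{-4}\log n,\ \delta^{-6-2\sqrt{\log\log n}}\})$.

In the next two theorems, $s\ne t$ are fixed before $G$ is drawn. We say that a class of networks *fails* if whp all of its $(s,t)$-networks have advantage $o(1)$, uniformly. It *succeeds* if with probability $\Omega(1)$ one of them has advantage $\Omega(1)$. For constant $d$ neither quantity can tend to 1, since $s$ is isolated with constant probability and typically has bounded degree.

**Theorem 2.** Fix $\xi>0$ and a graph $H$.

(a) If $d\delta^6\le1-\xi$, then $H$-minor-free networks fail.

(b) If $d,\delta$ are constants with $d\delta^6>1$, then planar subgraphs of treewidth $O(1)$ succeed. If moreover $d\delta^6\ge1+\xi$ and $\delta\le\delta_0(\xi)$, then series-parallel subgraphs succeed.

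**Theorem 3.** Fix $d>1$, $0<\delta<1$, $0<x\le1$, and $0\le w\le x$ with $w<1$.

(a) If $d^x\delta^{2(1+2x-w)}<1$, then networks with at most $n^{x+o(1)}$ edges and treewidth at most $n^{w+o(1)}$ fail.

(b) If $d^x\delta^{2(1+2x-w)}>1$, then subgraphs with at most $n^x$ edges and treewidth $O(n^w)$ succeed. For $w=0$ they can be taken planar.

Write $\delta^2=d^{-a}$, so that unrestricted prediction is possible for $a<1$. Theorem 3 gives the following optimal values for an informative subgraph, up to factors $n^{o(1)}$.

| | $a<\frac13$ | $\frac13<a<\frac12$ | $\frac12\le a<1$ |
|---|---|---|---|
| Least treewidth | $O(1)$ | $n^{3-1/a}$ | $n$ |
| Fewest edges | $n^{a/(1-a)}$ | $n^{a/(1-a)}$ | $n$ |
| Fewest edges, if planar | $n^{a/(1-2a)}$ | none exists | none exists |

## 2 Related Work

**Clustering with noisy queries.** The closest work is [19], which improved a path-based algorithm of Mitzenmacher and Tsourakakis [15]. Our constructions start from its pair of linked trees, which draws on earlier work on disjoint paths in random graphs [5, 9]. Neither paper proves a lower bound for path-based methods, and we know of none since. Other methods attain the optimal $O(\frac{n\log n}{\delta^2})$ queries [6, 12]; see [14, 16] for more than two clusters. Theorem 1 does not lower this unrestricted complexity. It shows that, in its range, read-once formulas on random queries match it exactly when $\delta=\Omega((\log n)^{-1/4})$.

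**Censored block model.** For constant $d$, our model is the censored block model, whose threshold is $d\delta^2=1$ [13, 18]. Wan and Xu [20] study a related testing problem in which the graph is hidden, and obtain a sublinear algorithm under the analogue of $d\delta^4>1$. Their restriction concerns access to the graph, whereas ours concerns the structure of the part that is read. Hsieh et al. [11] bound the spectral radius of small subgraphs of near-Ramanujan graphs. Their square-root bounds are analogous to the end $w=x\to1$ of Theorem 3.

**Information percolation.** We use the following theorem of Abbe and Boix-Adserà [1, Theorem 3.6]; see also Polyanskiy and Wu [17]. On any finite graph $F$, the quantity $\mathbb E\big[\mathbb E[\sigma(s)\sigma(t)\mid Y]^2\big]$ is at most the probability that $s$ and $t$ are connected when each edge is kept independently with probability $\delta^2$. Consequently,
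$$\mathrm{adv}(F)^2\le\Pr_{\delta^2}[s\leftrightarrow t\text{ in }F]\le\sum_{P}\delta^{2|P|},\tag{1}$$
where $P$ ranges over the paths between the terminals. Our lower bounds control the last sum, so Theorems 2 and 3 also hold for the connection probability. In particular, the best planar subgraph of $G(n,d/n)$ has two-terminal percolation threshold $d^{-1/3}$. Information inequalities on a given series-parallel graph are studied in [2].

**Other techniques.** We use Frederickson's recursive splitting along separators [8], the idea of counting graphs through separators [7], Hakimi's orientation criterion [10], and the second moment method for sums over paths, as in [3].

## 3 Proposed Method

**Where the sixth power comes from.** Let $L=\log_dn$. Two trees of depth $h\le L$ have about $d^h$ leaves each, and prescribed pairs of leaves are at distance about $L$. Linking them gives $d^h$ paths of length $2h+L$, whose total signal-to-noise ratio is at most $d^h\delta^{2(2h+L)}$. At $h=L$ this equals $(d\delta^6)^L$. This suggests growing the trees almost until they fill the graph. Section 4 shows that no other arrangement improves the threshold.

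**The formula, Theorem 1(a).** We use the Majority Bias Lemma [19, Lemma 8] in the following form. There is an absolute constant $c_0\in(0,1)$ such that the majority of an odd number $m$ of independent votes, each of bias at least $\gamma$, has bias at least $c_0\min(\sqrt m\,\gamma,1)$.

Set
$$B=\lfloor d/6\rfloor,\qquad \ell=2\lceil\tfrac12\log_Bn\rceil+1,\qquad h=\ell-20,$$
so that $B^\ell\le nB^3$. Let $b$ be the largest odd integer at most $B/5$. Let $b_1,b_2,b_3$ be the least odd integers at least $\delta^{-4}$, $\delta^{-2}$ and $6c_0^{-12}\log n$, respectively. For large $C$,
$$2b_1b_2\le b,\qquad b_2b_3\le b,\qquad c_0\sqrt b\,\delta^2\ge2/\delta.\tag{2}$$

Write $\mathsf E$ for a single edge, and $\mathrm{Maj}_m(X)$ for the majority of $m$ copies of $X$ that share only their terminals. Let $\Gamma_0$ be a path of length at most $\ell+2$, which we call a *connector*. Define
$$\Gamma_{i+1}=\mathrm{Maj}_b(\mathsf E\cdot\Gamma_i\cdot\mathsf E),\qquad Q=\mathrm{Maj}_{b_2}\big(\mathsf E\cdot\mathrm{Maj}_{b_1}(\mathsf E\cdot\Gamma_h\cdot\mathsf E)\big),\qquad \Phi=\mathrm{Maj}_{b_3}(Q\cdot\bar Q),$$
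where $\bar Q$ is $Q$ with its terminals exchanged.

The $\Gamma_i$ are the linked trees of [19]. The formula $Q$ is asymmetric: its first terminal has degree $b_2$ and its second has degree $b_1b_2$. In $\Phi$, the large degrees fall on the $b_3$ *hubs* where $Q$ meets $\bar Q$. This is how $\log n/\delta^4$ is replaced by $\log n/\delta^2$.

**Lemma 1.** A read-once formula of shape $\Phi$ errs with probability at most $n^{-3}$.

*Proof.* Let $\gamma_i$ be the least bias of a copy of $\Gamma_i$. Then $\gamma_0\ge\delta^{h+22}$, and (2) gives $\gamma_{i+1}\ge\min(2\gamma_i/\delta,c_0)$. Hence $\gamma_h\ge\min(2^h\delta^{22},c_0)=c_0$, because $h=\Omega((\log n)^{2/3})$. The inner majority in $Q$ therefore has bias at least $c_0^2$, and $Q$ has bias at least $c_0^3$. By Hoeffding's inequality, $\Phi$ errs with probability at most $\exp(-b_3c_0^{12}/2)\le n^{-3}$. ∎

By (2), $\Phi$ has $M=2b_1b_2b_3b^h\le b^{h+2}$ connectors. Removing their edges and interior vertices leaves a forest rooted at $s$, $t$ and the hubs. It has $O(M)=o(n)$ vertices, each with at most $b$ children. The algorithm embeds this forest first and the connectors afterwards.

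> **Algorithm 1: Read-Once-Formula$(s,t)$**
>
> 1. In a fixed partition of $V$ into three nearly equal parts, choose a part $W$ that avoids $s$ and $t$. For each ordered pair in $W$, fix a shortest path in $G[W]$, called its *route*.
> 2. Choose distinct hubs in $V\setminus(W\cup\{s,t\})$. Embed the forest in $G[V\setminus W]$ by breadth first search (BFS), giving each vertex unused neighbors as children.
> 3. For each leaf, choose a uniformly random list of $B$ distinct neighbors in $W$.
> 4. For each pair of leaves to be linked, find the first $j$ such that the route between the $j$-th entries of their lists avoids all routes used so far. Use it to form their connector.

*Proof of Theorem 1(a).* We first check that whp each of the three graphs $G[W]$ has maximum degree at most $5B$ and diameter at most $\ell$. The degree bound follows from Chernoff bounds.

For the diameter, grow disjoint BFS trees from two given vertices, keeping exactly $B^i$ vertices in layer $i\le(\ell-1)/2$. The number of unreached neighbors of a non-final layer $i$ is binomial with mean at least $(2-o(1))B^{i+1}$. Thus each step fails with probability $\exp(-\Omega(d))$. The final layers have at least $\sqrt n$ vertices each, so an edge joins them except with probability $\exp(-d)$. Since $d\ge C\log n$, a union bound applies.

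Now fix $s,t$, and condition on $G[W]$ having these properties. In Step 2, each vertex is tested against at least $n/2$ unused vertices, and has fewer than $b$ neighbors among them with probability $\exp(-\Omega(d))$. Step 3 fails at a given leaf with probability $\exp(-\Omega(d))$. If it succeeds, the lists are independent uniform sequences of distinct vertices of $W$.

A vertex lies on at most $(\ell+1)^2(5B)^\ell$ routes, and Step 4 uses at most $(\ell+1)b^{h+2}$ vertices of $W$. At any time, the number of blocked routes is therefore at most
$$(\ell+1)^3(B/5)^{\ell-18}(5B)^\ell\le5^{18}(\ell+1)^3n^2B^{-12}=o(n^2).$$
So each attempt in Step 4 fails with probability at most $\frac12$ given the previous attempts, and a connector fails with probability at most $2^{-B}$. The total failure probability over all pairs is $O(n^3)\exp(-\Omega(d))=o(1)$. Lemma 1 completes the proof. ∎

**The lower bounds.** We bound the sum in (1) in two steps. First, there are few graphs with small separators, so only extremely sparse ones occur in $G$. For example, a planar network needs about $L$ vertices for each edge in excess of its number of vertices. Second, we show that in a graph this sparse a path has few choices: all but about a third of its steps are essentially forced.

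## 4 Algorithmic Analysis

We write $v(F)$ and $e(F)$ for the numbers of vertices and edges of $F$. A *trail* is a walk that repeats no edge. Our assumption on $d$ gives $L=\Omega((\log n)^{2/3})$ and $L=O(\log n)$.

### 4.1 Subgraph structure

Call a graph *$\tau$-separable* if each of its subgraphs, say on $m$ vertices, has a vertex partition $(A,S,A')$ with no edge between $A$ and $A'$, with $|A|,|A'|\le2m/3$, and with $|S|\le\sqrt{\tau m}$.

Graphs with no $K_j$ minor are $j^3$-separable [4]. This covers planar and series-parallel graphs. Graphs of treewidth less than an integer $\tau$ are $\tau$-separable, since they have such partitions with $|S|\le\min(\tau,m)$.

**Lemma 2.** Let $\tau=\tau(n)\ge1$, and suppose that
$$\Lambda:=\Big\lfloor\log_d\frac{n}{\tau\log^{12}n}\Big\rfloor-1\ge1.$$
Then whp every $\tau$-separable graph $F$ with an edge-injective homomorphism to $G$ satisfies $e(F)\le(1+1/\Lambda)v(F)$.

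*Proof.* A counterexample that is minimal under taking subgraphs is connected and has minimum degree at least 2. Put $v=v(F)$ and $k=e(F)-v\ge1$. Then $v<k\Lambda$ and $v\le n^2/2$. We count such graphs, up to isomorphism, for a given $k$.

*Splitting into small pieces.* Let $r=\tau(16\Lambda\log n)^2$, and start with $F$ as a single piece. While some piece has $m>r$ vertices, replace it by two disjoint pieces on $A\cup S$ and $A'\cup S$. The set $S$ is duplicated, and the edges inside it go to the first piece.

A split multiplies the number of vertices by at most $1+\sqrt{\tau/m}$, and each new piece has at most $3m/4$ vertices. Along any chain of successive splits, the terms $\sqrt{\tau/m}$ therefore sum to at most $8\sqrt{\tau/r}$. By induction over the splits, the final disjoint union $F^*$ has $v+q$ vertices, where
$$q\le v\big(\exp(8\sqrt{\tau/r})-1\big)\le\frac{v}{\Lambda\log n}<\frac k{\log n}.$$
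The graph $F$ is recovered from $F^*$ by $q$ identifications of vertices. Hence $F^*$ has $c\le q+1\le k$ components. Each has at most $\min(r,v)$ vertices.

*Reducing to a forest.* A maximal spanning forest of $F^*$ omits $k-q+c\le k+1$ edges. Detach one end of each omitted edge, making that end a new *marked* leaf. The resulting forest has $e(F)$ edges. It has at most $k+1+2q\le3k$ vertices of degree at most 1, since each of these is marked or is a copy of a duplicated vertex.

*Counting.* The following data determine $F$.

- **The forest.** Join its components to a new root. This gives a plane tree with at most $k(\Lambda+2)$ edges and at most $3k$ childless vertices. Its contour walk consists of at most $6k$ monotone runs, so there are at most $\binom{2k(\Lambda+2)+6k}{6k}\le(\Lambda+5)^{6k}$ choices.
- **The set of marked leaves.** There are at most $8^k$ choices.
- **The vertex from which each marked leaf was detached.** It is an unmarked vertex of the same component, so there are at most $\min(r,v)^{k+1}\le r^kk\Lambda\le(2\Lambda r)^k$ choices.
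- **The identifications.** As $v+q\le n^2$, there are at most $(n^4)^{k/\log n}=\exp(4k)$ choices, after padding the list with trivial identifications.

The product is $(O(\tau\log^{11}n))^k$. For each such $F$, the expected number of edge-injective homomorphisms to $G$ is at most
$$n^vp^{v+k}\le(d^{\Lambda+1}/n)^k\le(\tau\log^{12}n)^{-k}.$$
Summing over $k\ge1$ gives $O(1/\log n)$. ∎

The next lemma collects standard facts. We include a proof that covers our range of $d$.

**Lemma 3.** There is $K=O(\log n)$ such that whp:

(a) for all $r$, every ball of radius $r$ in $G$ has at most $Kd^r$ vertices;

(b) any two vertices are joined by at most 6 trails of length at most $L/5$.

*Proof.* (a) The size of a sphere of radius $r$ is dominated by generation $Z_r$ of a branching process with $\mathrm{Bin}(n,p)$ offspring. Let $c=(d_0-1)/4$, $\lambda_0=cd^{-r}$ and $\lambda_{i+1}=d\lambda_i\exp(\lambda_i)$. Conditioning on successive generations gives $\mathbb E\exp(\lambda_0Z_r)\le\exp(\lambda_r)$. By induction, for $i\le r$,
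$$\lambda_i\le cd^{i-r}\exp\Big(\frac{2c}{d-1}\Big)\le2cd^{i-r}.$$
Thus $\Pr[Z_r\ge\frac3c d^r\log n]=O(n^{-3})$. Take a union bound over centers and radii, and sum over spheres.

(b) Let $R=\lfloor L/5\rfloor$. Suppose a ball of radius $R$ has two edges outside its BFS tree. These edges and the tree paths to their ends form a planar graph with $v\le4R+1$ vertices and $v+1$ edges. Lemma 2 with constant $\tau$ requires $v\ge(1-o(1))L$, a contradiction.

Hence every such ball has at most one cycle. Within it, two vertices are joined by at most two paths. Every other trail between them is one of these paths with the cycle inserted, in one of two directions, at the single vertex where the path meets it. ∎

### 4.2 Counting paths

The key lemma is deterministic.

**Lemma 4.** Let $\Lambda$ be an integer, and let $0<\epsilon\le\frac18$ with $\epsilon\Lambda\ge2$. Let $d>1$, $h>0$ and $K_1\ge1$. Suppose that $F$ has at most $d^h$ vertices and that

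(i) every subgraph $F'$ satisfies $e(F')\le(1+1/\Lambda)v(F')$;

(ii) for all $r$, at most $K_1^{1+r/\Lambda}d^r$ paths of length $r$ start at any vertex.

Put $\rho=\frac{h}{2h+\Lambda}$. Then the number of paths of length $\ell$ between any two vertices $s,t$ is at most
$$(K_1\Lambda)^{5+10\ell/(\epsilon\Lambda)}\;d^{\rho\ell/(1-4\epsilon)}.$$

*Proof.* By (i) and the max-flow min-cut theorem, each edge can divide a unit of mass between its ends so that no vertex receives more than $1+1/\Lambda$. Let the *weight* $g(u,v)$ of the arc $(u,v)$ be the mass that $uv$ gives to $u$. Then $g(u,v)+g(v,u)=1$, and therefore
$$\sum_{z\sim v,\ z\ne u}g(v,z)\le g(u,v)+\frac1\Lambda.\tag{3}$$

*Heavy paths are few.* Call a directed path *heavy* if all of its arcs have weight at least $\epsilon$. Fix a starting vertex, and let $S_r$ be the sum, over heavy paths of length $r$, of the weight of the last arc. Then $S_1\le1+1/\Lambda$, and (3) gives $S_{r+1}\le(1+\frac1{\epsilon\Lambda})S_r$. So the number of heavy paths of length $r$ from the vertex is at most
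$$S_r/\epsilon\le\Lambda\exp\Big(\frac r{\epsilon\Lambda}\Big)\le(K_1\Lambda)^{1+r/(\epsilon\Lambda)}.\tag{4}$$
By (ii), the number of all paths of length $r$ from a vertex is at most $d^r$ times the right side of (4).

*Weights rise slowly.* Consider a path from $s$ to $t$ whose arcs have weights $g_1,\dots,g_\ell$. By (3), $g_{i+1}\le g_i+1/\Lambda$.

A *level* is a multiple of $1/\Lambda$. An *upcrossing* of the level $\theta$ is an index $i$ with $g_i<\theta\le g_{i+1}$. It occurs at the vertex between these two arcs. Let $U(\theta)$ count the upcrossings of $\theta$. Each index upcrosses at most one level, so $\sum_\theta U(\theta)\le\ell$. By averaging, there are levels $\alpha\in[\epsilon,2\epsilon]$ and $\beta\in[1-2\epsilon,1-\epsilon]$ with
$$U(\alpha),\,U(\beta)\le\frac{2\ell}{\epsilon\Lambda}.$$

Let $\ell_-,\ell_0,\ell_+$ count the arcs with weight in $[0,\alpha)$, $[\alpha,\beta)$ and $[\beta,1]$, respectively. If $i$ upcrosses a level $\theta\in[\alpha,\beta)$, then $g_{i+1}\in[\theta,\theta+1/\Lambda)\subseteq[\alpha,\beta)$. There are at least $(1-4\epsilon)\Lambda$ such levels, so one of them, $\theta^*$, satisfies
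$$U(\theta^*)\le\frac{\ell_0}{(1-4\epsilon)\Lambda}\le\frac{2\ell}{\epsilon\Lambda}.\tag{5}$$

*Three encodings.* Cutting the path at a level $\theta$ divides it into maximal *high* runs, with weights at least $\theta$, and *low* runs, with weights below $\theta$. For $\theta\in\{\alpha,\beta,\theta^*\}$ there are at most $J=2+\frac{4\ell}{\epsilon\Lambda}$ runs. Since $\epsilon\le\theta\le1-\epsilon$, a high run is heavy when read forwards, and a low run is heavy when read backwards.

As $2\rho+\rho\Lambda/h=1$, one of the following cases holds.

1. **$\ell_-\le\rho\ell$.** Cut at $\alpha$ and specify the runs in order, starting from $s$. The high runs are heavy. The low runs contribute an extra factor $d^{\ell_-}\le d^{\rho\ell}$ beyond (4).

2. **$\ell_+\le\rho\ell$.** Cut at $\beta$ and specify the runs backwards, starting from $t$. The low runs are heavy. The high runs contribute an extra factor $d^{\ell_+}\le d^{\rho\ell}$.

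3. **$\ell_0\le\rho\ell\Lambda/h$.** Cut at $\theta^*$ and first specify the vertices at which upcrossings occur. By (5), there are at most $d^{hU(\theta^*)}\le d^{\rho\ell/(1-4\epsilon)}$ choices. Every high run starts at $s$ or at a specified vertex, and every low run ends at $t$ or at a specified vertex. So every run is a heavy path from a known vertex.

Fix the case, the type of the first run, and the run lengths. By (4), at most
$$(K_1\Lambda)^{J+\ell/(\epsilon\Lambda)}\,d^{\rho\ell/(1-4\epsilon)}$$
paths have these data. The number of choices for the data is at most
$$6\sum_{j\le J}\binom\ell j\le6\Lambda^J(1+1/\Lambda)^\ell\le(K_1\Lambda)^{1+J+\ell/(\epsilon\Lambda)}.$$
Multiplying the two bounds proves the lemma. ∎

*Proof of Theorems 1(b), 2(a) and 3(a).* Consider all $\tau$-separable networks with at most $d^h$ non-isolated vertices. Take $\Lambda$ from Lemma 2. In each application below, $\Lambda=\Theta(L)$. Assume the conclusions of Lemmas 2 and 3.

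Condition (i) holds because subgraphs of $\tau$-separable graphs are $\tau$-separable. For (ii), paths from a vertex of $F$ map injectively to trails from its image in $G$. At most $6Kd^r$ trails of length $r\le\lfloor L/5\rfloor$ start at any vertex. Cutting longer trails into such segments gives (ii) with $K_1=(6K)^6$, since $\Lambda\le L\le6\lfloor L/5\rfloor$.

Take $\epsilon=(\log n)^{-1/2}$. Then $\epsilon\log d=o(1)$ and $\log(K_1\Lambda)=O(\log\log n)=o(\epsilon\Lambda)$. By Lemma 4, uniformly over $\ell>L/5$, the terminals are joined by at most $((1+o(1))d^\rho)^\ell$ paths of length $\ell$. By Lemma 3(b), they are joined by at most 6 shorter paths. Hence (1) gives, simultaneously for all $s\ne t$ and all these networks,
$$\mathrm{adv}(F)^2\le6\,\delta^{2\,\mathrm{dist}_G(s,t)}+\sum_{\ell>L/5}\big((1+o(1))\,d^\rho\delta^2\big)^\ell.\tag{6}$$
The first term can be omitted if $\mathrm{dist}_G(s,t)>L/5$. For a fixed pair this holds whp, since the probability that it fails is at most $\sum_{\ell\le L/5}d^\ell/n=o(1)$.

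For Theorem 2(a), take $\tau=O(1)$ and $d^h=2dn$, which is enough because whp $e(G)\le dn$. Then $h=L+O(1)$ and $\Lambda=L-O(\log\log n)$. So $\rho=\frac13+O(\frac{\log\log n}L)$ and $d^\rho=(1+o(1))d^{1/3}$. If $d\delta^6\le1-\xi$, the sum in (6) is $o(1)$.

For Theorem 1(b), the same bound applies to series-parallel networks. Here $\delta\to0$, so the first term of (6) is also $o(1)$ for every pair.

For Theorem 3(a), we have $h=(x+o(1))L$ and $\Lambda=(1-w+o(1))L$. Thus $\rho\to\frac{x}{1+2x-w}$, and the hypothesis says that $d^\rho\delta^2$ tends to a limit smaller than 1. ∎

### 4.3 Subgraph construction at the threshold

Now $d$ and $\delta$ are constants. The trees must grow at almost the full rate $d$, and must have similar shapes so that linking them keeps the treewidth small.

An *$(r,b)$-tree of height $h$* is a rooted tree with all leaves at depth $rh$, in which every vertex at depth $rk$, for $k<h$, has exactly $b$ descendants at depth $r(k+1)$. Let $n'=n-\lceil n/\log n\rceil$, and let $\mathcal T$ be a branching process with $\mathrm{Bin}(n',p)$ offspring.

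**Lemma 5.** In each of the following cases, for large $n$ and every $h$, the process $\mathcal T$ contains an $(r,b)$-tree of height $h$ at its root with probability at least $q$.

(a) $q=q(d)>0$ is a suitable constant, $r$ is any sufficiently large constant, and $b=\lfloor qd^r/4\rfloor$.

(b) $\zeta\in(0,1)$ is fixed, $d$ is large in terms of $\zeta$, $r=1$, $b=\lfloor(1-\zeta)d\rfloor$, and $q=1-\zeta/2$.

*Proof.* Let $Z_r$ be the size of generation $r$. By induction on $h$, it suffices to show that $\Pr[\mathrm{Bin}(Z_r,q)\ge b]\ge q$. In case (b) this follows from Chebyshev's inequality.

In case (a), $\mathbb EZ_r^2=O((\mathbb EZ_r)^2)$ uniformly in $r$. The Paley–Zygmund inequality gives $\Pr[Z_r\ge d^r/2]\ge2q$ for some $q=q(d)>0$. On this event, $\mathrm{Bin}(Z_r,q)\ge b$ with probability at least $\frac12$ once $r$ is large. ∎

*Proof of Theorem 3(b).* Use Lemma 5(a), and write $b=d^{\kappa r}$. Then $\kappa<1$, and $\kappa\to1$ as $r\to\infty$. Choose $x'<x$ close to $x$, put $w'=\min(w,x')$, and choose $r$ large, so that
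$$d^{\kappa x'}\delta^{2(1+2x'-\kappa w')}>1.\tag{7}$$
In particular $b\delta^{4r}>1$. Set
$$h=\lfloor x'L/r\rfloor,\qquad h_0=\lfloor w'L/r\rfloor,\qquad M=b^h,\qquad m=b^{h_0}.$$
Let $\ell$ be the largest integer with $md^\ell\le n/\log^5n$. Thus $\ell=(1-\kappa w'+o(1))L$.

*The trees.* Run BFS from $s$ and from $t$ to depth $rh$, with both counted as reached at the start. Test each processed vertex against exactly $n'$ unreached vertices. This produces two independent copies of $\mathcal T$ up to that depth, unless more than $n/\log n$ vertices are reached. The exception has probability $o(1)$, as the copies have expected size $O(n^{x'})$. So with probability at least $q^2-o(1)$ we obtain disjoint $(r,b)$-trees $T_s,T_t$ of height $h$. Condition on such an outcome.

Let $W$ be a set of $n'$ unreached vertices. No pair inside $W$, or between $W$ and the leaves of $T_s\cup T_t$, has been tested.

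By Lemma 3(a), whp all balls in $G[W]$ of any radius $j$ have at most $Kd^j$ vertices. Also, the ball of radius $\ell$ around a given vertex has $\Omega(d^\ell)$ vertices with probability $\Omega(1)$. This follows from the same exploration and the Paley–Zygmund inequality, since the mean offspring is $d(1-O(1/\log n))$ and $\ell=O(\log n)$. Hence with probability $\Omega(1)$ the upper bound holds and $\Omega(n)$ vertices have such large balls. Condition on such a graph $G[W]$.

*The connectors.* Draw each tree in the plane, number its leaves $1,\dots,M$ from left to right, and divide the numbers into consecutive *blocks* of size $m$. Each leaf that has neighbors in $W$ chooses one uniformly as its *port*. Independently for each leaf, a port exists with probability $\Omega(1)$, and is then uniform in $W$.

Consider the $Mm$ pairs $(i,j)$, where $i$ is a leaf of $T_s$ and $j$ is a leaf of $T_t$ in the same block. Call a pair *close* if both ports exist and are within distance $\ell$ in $G[W]$. Each pair is close with the same probability $\pi=\Omega(d^\ell/n)$, so
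$$\mu:=Mm\pi=\Omega(M/\log^5n).$$
The connector of a close pair consists of a fixed shortest path between its ports and the two edges to its leaves. The pair is *clean* if this connector is vertex-disjoint from those of all other close pairs.

Condition on the ports of a close pair. Another close pair shares a leaf with it with probability at most $2mKd^\ell/n'$. Each vertex of $W$ lies on at most $(\ell+1)K^2d^\ell$ of the fixed paths of length at most $\ell$. So the connector of some pair with two other leaves meets the given connector with probability at most
$$Mm(\ell+1)^2K^2d^\ell/n'^2.$$
Both bounds are $o(1)$. The expected number of clean pairs is therefore at least $\mu/2$.

Let $F$ be the union of $T_s$, $T_t$ and the clean connectors. It has $O(M\log n)\le n^x$ edges.

*Treewidth and planarity.* The left-to-right order matches the vertices of $T_s$ and $T_t$ at each depth $rk$. For each matched pair at depth $rk$ with $k<h-h_0$, form a bag containing the pair and its descendants down to depth $r(k+1)$. For each matched pair at depth $r(h-h_0)$, form a bag containing the pair and all its descendants.

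This is a tree decomposition of $T_s\cup T_t$ with bags of size $O(m)$. Each connector is a subdivided edge with both ends in one bag, so $F$ has treewidth $O(m)=O(n^w)$. If $w=0$, then $m=1$ and each connector joins leaves with equal numbers, so $F$ is planar.

*The advantage.* Each clean pair determines an $s$–$t$ path $P$ of length at most $2rh+\ell+2$. Summing over these paths, define
$$S=\sum_P\delta^{-|P|}\prod_{uv\in P}Y_{uv}.$$
Taking expectations over ports, colors and noise, we get
$$\mathbb E[S\sigma(s)\sigma(t)]\ge\frac\mu2,\qquad \mathbb E[S^2]=\mathbb E\sum_{P,P'}\delta^{-2|P\cap P'|},$$
where $|P\cap P'|$ counts common edges. The terms with $P=P'$ contribute at most $\mu\delta^{-2(2rh+\ell+2)}$. This is $o(\mu^2)$, because by (7)
$$\mu\,\delta^{2(2rh+\ell+2)}\ge n^{-o(1)}\big(d^{\kappa x'}\delta^{2(1+2x'-\kappa w')}\big)^L\to\infty.$$

Distinct clean pairs $(i,j),(i',j')$ have $i\ne i'$ and $j\ne j'$. Two pairs with four distinct leaves are both close with probability $\pi^2$. Let $k(i,i')$ be the largest $k$ for which leaves $i,i'$ have a common ancestor at depth $rk$. This function is the same in both trees. Clean paths overlap only in the trees, so
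$$\delta^{-2|P\cap P'|}\le\delta^{-2r(k(i,i')+1)}\,\delta^{-2r(k(j,j')+1)}\le\tfrac12\big(\delta^{-4r(k(i,i')+1)}+\delta^{-4r(k(j,j')+1)}\big).$$
For each $i$, at most $Mb^{-k}$ leaves $i'$ have $k(i,i')=k$. The terms with $P\ne P'$ therefore contribute at most
$$\pi^2m^2M^2\,\delta^{-4r}\sum_{k\ge0}(b\delta^{4r})^{-k}=O(\mu^2).$$

Finally, let $X$ be the conditional expectation of $\sigma(s)\sigma(t)$ given the ports and the answers on $F$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\mathrm{adv}(F)]=\mathbb E|X|\ge\mathbb E[X^2]\ge\frac{\mathbb E[S\sigma(s)\sigma(t)]^2}{\mathbb E[S^2]}=\Omega(1).$$
Since $\mathrm{adv}(F)\le1$, it is $\Omega(1)$ with probability $\Omega(1)$. ∎

*Proof of Theorem 2(b).* The first claim is Theorem 3(b) with $x=1$ and $w=0$.

For the second, repeat that proof using Lemma 5(b). Choose $\zeta$ with $(1-\zeta)(1+\xi)>1$. If $\delta$ is small, then $d$ is large and $b\delta^6>1$. So (7) holds with $w'=0$ and $x'$ close to 1. Now $r=1$, so $T_s$ and $T_t$ are complete $b$-ary trees, and connectors join corresponding leaves. Deleting the subtrees that meet no connector leaves a series-parallel graph and does not change $S$. ∎

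## 5 Conclusion

Keeping votes independent raises the average degree needed for sign prediction from order $\delta^{-2}$ to order $\delta^{-6}$. Allowing any predictor on any network that excludes a fixed minor does not reduce this cost.

Two questions remain open. First, we have located the series-parallel threshold only up to a factor that tends to 1 as $\delta\to0$. Is it strictly larger than the planar threshold for fixed $\delta$, where two independent branching processes have different shapes? Second, what is the query complexity of read-once formulas when $\delta$ is polynomially small in $n$? There the query graph has bounded diameter, and the error term of Lemma 4 is no longer negligible.
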